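\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Kern}{\mathcal{K}}

\begin{document}
\title{Recovering Latent Groups in Additive Models with Density Responses:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of densities often come from a few unobserved groups whose differences are masked by covariates. Han, Li and You (2021) proposed to remove the covariate effects by additive B-spline least squares and to cluster the fitted subject curves. Their main theorem asserts that the true groups are found with probability tending to one. We show that this statement is false as printed, so it cannot be proved at full strength. The least squares criterion does not determine the curves being clustered, and in some models satisfying the assumptions no procedure recovers the groups. We then select one solution of the same least squares problem and give a short proof of exact recovery for it. The core of the proof is one normal equation and one variance bound. The number of subjects must diverge, subexponentially in the sample size per subject, and the error curves must be small relative to the distance between groups. Counterexamples show that none of these requirements can be dropped.
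\end{abstract}

\section{Introduction}\label{sec:intro}

In many studies the object recorded for each subject is a whole distribution. Densities do not form a linear space, so the regression methods of functional data analysis do not apply to them directly. \citet{pm16} addressed this with the log quantile density (LQD) transformation $\Psi$, and \citet{hmp20} built an additive regression model for the transformed densities.

A separate literature looks for hidden groups among regression curves. \citet{c19} and \citet{vl20} used hierarchical agglomerative clustering (HAC) for panel data, and \citet{d26} used it for point clouds. The common argument is to estimate all pairwise distances so accurately that every distance within a group is smaller than every distance between groups. Linkage algorithms succeed under such a separation; see also \citet{bbv08}. For scalar responses with subject-specific intercepts, \citet{mh17} proposed a fusion penalty, and started their algorithm from the residuals of a regression that ignores the groups.

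\citet{hly21}, abbreviated HLY below, combined the two themes in the model
\begin{equation}\label{eq:model}
f_i(u)=\Psi(z_i)(u)=g_{i,0}(u)+\sum_{l=1}^p g_l(u,X_{i,l})+\varepsilon_i(u),
\qquad g_{i,0}=m_k\ \text{ for } i\in G_k .
\end{equation}
Here $\mathcal G=\{G_1,\dots,G_K\}$ is an unknown partition of $\{1,\dots,n\}$, the functions $m_k$ are distinct, $Eg_l(u,X_{i,l})=0$ and $E\{\varepsilon_i(u)\mid X_i\}=0$. For subject $i$ one observes $X_i\in[0,1]^p$ and an i.i.d.\ sample $Y_{i1},\dots,Y_{iT}$ from the random density $z_i$. HLY fit \eqref{eq:model} by splines and apply HAC to the estimates of $g_{i,0}$, which yields a partition $\hat{\mathcal G}$. Their main result, Theorem~2, asserts that under their assumptions (A1)--(A5), with $K$ known,
\begin{equation}\label{eq:claim}
P(\hat{\mathcal G}=\mathcal G)\to1\qquad\text{as } T\to\infty .
\end{equation}

This assertion needs correction. Since $X_i$ does not vary with $u$, a free curve $g_{i,0}$ can absorb the whole covariate effect of subject $i$. The spline fit is therefore not unique, and some of its solutions give the wrong groups. Moreover, recovery can be impossible for every procedure when $n$ is fixed, when $n$ is exponentially large in $T$, or when the error curves are large.

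We prove \eqref{eq:claim} once these obstacles are excluded. The density estimator, the least squares criterion and the clustering algorithm remain those of HLY; we specify which least squares solution to use. HLY precede their theorem with uniform convergence rates for the spline estimators. We need only convergence in mean square, because the selected solution is equicontinuous in the covariates. The proof uses no eigenvalue bounds for spline Gram matrices, no sup-norm theory of least squares and no limit theory for mixing sequences. It requires neither a covariate density nor balanced groups. We know of no earlier valid proof of recovery in this model. Our comments concern the arXiv text of HLY; we have not seen the supplement containing their proofs, or any later version.

The ingredients are classical. The selection rule combines the pooled residuals of \citet{mh17} with a roughness penalty on splines \citep{os86}. Its analysis is a form of the basic inequality for penalized least squares \citep{vdg00}, and the final linkage step is the standard one described above.

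Section~2 collects preliminaries and Section~3 defines the procedure. The results are stated in Section~4, and the counterexamples are constructed in Section~5. Section~6 discusses their scope. The remaining proofs are in the Appendix.

\section{Preliminaries}

\subsection{Log Quantile Density Transformation}

Let $z$ be a positive differentiable density on $[0,1]$ with distribution function $F$ and quantile function $Q=F^{-1}$. Its transform is $f=\Psi(z)=-\log z(Q)$, so that
\begin{equation}\label{eq:lqd}
Q(u)=\int_0^u e^{f(v)}dv,\qquad z(Q(u))=e^{-f(u)},\qquad z'(Q(u))=-f'(u)e^{-2f(u)} .
\end{equation}
Conversely, these formulas produce a density from every smooth $f$ with $\int_0^1e^f=1$. They also show that uniform bounds on $z$, $1/z$ and $z'$ are equivalent to uniform bounds on $f$ and $f'$.

\subsection{Modified Density Estimation}

For a kernel $\Kern$ and a bandwidth $h<1/2$, the estimator of \citet{pm16} is $\hat z_i=\check z_i/\int_0^1\check z_i$, where for $y\in[0,1]$
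\[
\check z_i(y)=\frac{\omega(y)}{Th}\sum_{t=1}^T\Kern\Big(\frac{y-Y_{it}}h\Big),
\qquad
\frac1{\omega(y)}=\frac1h\int_0^1\Kern\Big(\frac{y-v}h\Big)dv .
\]
The working response is $\tilde f_i=\Psi(\hat z_i)$. Under the conditions below all $\hat z_i$ are positive with probability tending to one. Off that event the procedure may be defined arbitrarily.

\subsection{Spline Approximation}

All splines are on $[0,1]$, with a fixed order $q\ge2$, simple interior knots and knot spacings at most $\Delta$. Let $B_j$ be the B-splines and $\tau_j$ their knot averages. If $\phi$ is a scalar- or vector-valued function with Lipschitz constant $L$, Schoenberg's approximation $V\phi=\sum_j\phi(\tau_j)B_j$ satisfies
\begin{equation}\label{eq:schoenberg}
\|V\phi(x)-\phi(x)\|\le qL\Delta\ \text{ for all } x,\qquad
\|(V\phi)'(x)\|\le L\ \text{ for almost all } x .
\end{equation}
Indeed, $V\phi(x)$ is a convex combination of values of $\phi$ at points within $q\Delta$ of $x$. By the B-spline derivative formula, $(V\phi)'(x)$ is a convex combination of the quotients $\{\phi(\tau_j)-\phi(\tau_{j-1})\}/(\tau_j-\tau_{j-1})$; see \citet{db78}.

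\section{Identification and Estimation Methodology}

Algorithm~1 lists the steps. Only the selection in its third line is added to the procedure of HLY.

\begin{algorithm}[H]
\caption{Recovering the latent groups}
\begin{algorithmic}[1]
\STATE \textbf{Data:} $(X_i,Y_{i1},\dots,Y_{iT})$ for $1\le i\le n$, and the number of groups $K$.
\STATE \textbf{Responses:} compute $\tilde f_i=\Psi(\hat z_i)$.
\STATE \textbf{Initial estimation:} take the minimizer of \eqref{eq:ls} selected by \eqref{eq:select}.
\STATE \textbf{Clustering:} apply complete linkage to the curves $\hat g_{i,0}$ until $K$ clusters remain.
\end{algorithmic}
\end{algorithm}

\subsection{Initial Estimation}

We identify a function of $u$ with its values at $u_t=t/T$, $1\le t\le T$. Write $\langle v,v'\rangle=T^{-1}\sum_tv(u_t)v'(u_t)$ and let $\|\cdot\|$ be the associated norm. Let $\Sp\subset\mathbb R^T$ be the space of splines in $u$, and $\Pi$ the orthogonal projection onto it. A tensor product spline in $(u,x_l)$ is then an $\Sp$-valued spline in $x_l$. The criterion of HLY, applied to the working responses, is
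\begin{equation}\label{eq:ls}
\sum_{i=1}^n\Big\|\tilde f_i-v_i-\sum_{l=1}^ps_l(X_{i,l})\Big\|^2 .
\end{equation}
It is minimized over $v_i\in\Sp$, which estimate $g_{i,0}$, and centered $\Sp$-valued splines $s_l$, which estimate $g_l$. The centering convention only moves constants and plays no role below.

Since $\sum_ls_l(X_{i,l})\in\Sp$, the minimizers of \eqref{eq:ls} are exactly
\begin{equation}\label{eq:all}
\hat g_{i,0}=\Pi\tilde f_i-\sum_{l=1}^ps_l(X_{i,l}),\qquad s_1,\dots,s_p\ \text{arbitrary}.
\end{equation}
A choice must therefore be made. Let $\mathcal A$ be the linear space of maps $s(x)=c+\sum_ls_l(x_l)$ with $c\in\Sp$, and put
\[
J(s)^2=\sum_{l=1}^p\int_0^1\|s_l'(x)\|^2dx,\qquad
\eta=h+\Big\{\frac{\log(nT)}{Th}\Big\}^{1/2}+\Delta,\qquad
\lambda=\eta^2+n^{-1/2}.
\]
In \eqref{eq:all} we use the components of
\begin{equation}\label{eq:select}
\hat s=\hat c+\sum_{l=1}^p\hat s_l
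=\arg\min_{s\in\mathcal A}\Big\{\frac1n\sum_{i=1}^n\|\Pi\tilde f_i-s(X_i)\|^2+\lambda J(s)^2\Big\}.
\end{equation}
This quadratic problem has a unique solution, because $J$ vanishes only on constants. Among the exact minimizers of \eqref{eq:ls}, it picks the one for which the dispersion of the curves $\hat g_{i,0}$ plus $\lambda J^2$ is smallest. The value of $\lambda$ involves no unknown quantity.

\subsection{Identifying the Groups by HAC}

The distance between two subjects is
\[
\hat d_{ij}=\frac1T\sum_{t=1}^T|\hat g_{i,0}(u_t)-\hat g_{j,0}(u_t)|,
\]
which is the distance of HLY, as the curves are scalar. The distance between two clusters is the largest $\hat d_{ij}$ with one index in each. Starting from singletons, a closest pair of clusters is merged repeatedly. The $K$ clusters that remain form $\hat{\mathcal G}$.

\section{Theoretical Results}

We fix the following conventions, which HLY leave implicit. Subjects are independent, and their covariates have a common law. This law, $p$, $K\ge2$ and the functions $m_k,g_l$ are fixed. The number $n=n(T)$ and the nonrandom partition may vary as $T\to\infty$. Put
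\[
\delta=\min_{k\ne k'}\int_0^1|m_k(u)-m_{k'}(u)|\,du>0 .
\]
Our conditions are as follows.

\medskip
(C1) The $z_i$ are differentiable, and $z_i$, $1/z_i$ and $|z_i'|$ are bounded by a constant $M>1$.

(C2) $\Kern$ is a symmetric probability density, Lipschitz on $[-1,1]$ and zero elsewhere.

(C3) Each $m_k$ is Lipschitz on $[0,1]$, and each $g_l$ is Lipschitz on $[0,1]^2$.

(C4) $n\to\infty$, $h\to0$, $\log(nT)=o(Th)$ and $\Delta\to0$.

(C5) For some constant $\rho<\delta/4$, $P\big(\max_i\int_0^1|\varepsilon_i(u)|\,du\le\rho\big)\to1$.

\begin{rem}
Conditions (C1)--(C3) are the parts of HLY's (A1), (A2) and (A4) that we use; their (A4) asks for two derivatives. We do not use their (A5), which asks for a bounded, smooth covariate density. If $n\to\infty$ and $\log n=o(T)$, then (C4) holds with $h=\{\log(nT)/T\}^{1/3}$ and any equally spaced knots whose numbers diverge. Condition (C5) replaces their (A3).
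\end{rem}

\begin{rem}\label{rem:readings}
Assumption (A3) asks for finite moments and summable covariance eigenvalues. It also asks that $\{X_i,\varepsilon_i(u)\}$, $u\in[0,1]$, be stationary and strongly mixing, with $\alpha(r)\le Ar^{-\beta}$ for $r\ge1$ and some $\beta>4$. This has two readings. In the \emph{literal reading}, lags are measured in $u$. Only $r=1$ is then available, and the bound always holds with $A=1$. In the \emph{grid reading}, lags count grid steps, and the bound applies to $\{\varepsilon_i(u_t)\}_{t\le T}$ uniformly in $i$ and $T$. Here $X_i$ must be omitted: a nondegenerate variable repeated along the grid is not mixing, so including it would contradict (A5). We treat both readings.
\end{rem}

The first theorem identifies what the fitted subject curves estimate. Up to a common shift, it is $g_{i,0}+\varepsilon_i$.

\begin{thm}\label{thm:initial}
Under (C1)--(C4), there is a random $\hat\mu\in\mathbb R^T$ such that
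\[
\max_{1\le i\le n}\|\hat g_{i,0}-g_{i,0}-\varepsilon_i-\hat\mu\|=o_p(1).
\]
\end{thm}

The shift cancels in $\hat d_{ij}$, which leads to the corrected recovery theorem.

\begin{thm}\label{thm:main}
Under (C1)--(C5), Algorithm~1 satisfies $P(\hat{\mathcal G}=\mathcal G)\to1$ as $T\to\infty$.
\end{thm}

In the grid reading, (C5) need not be assumed separately, because a smooth curve can mix along an ever finer grid only by being small.

\begin{thm}\label{thm:mixing}
Assume (C1), (C3) and the mixing bound in the grid reading. If the law of each $\varepsilon_i$ does not depend on $T$, then $\varepsilon_i=0$ almost surely. If the laws may depend on $T$ and $n=o(T^\beta)$, then $\max_i\|\varepsilon_i\|_\infty=o_p(1)$. In both cases (C5) holds.
\end{thm}

The last theorem shows that the printed statement is false, and that each correction is needed. A \emph{procedure} is any estimator of $\mathcal G$ from the data and $K$.

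\begin{thm}\label{thm:false}
\leavevmode
\begin{enumerate}
\item[(i)] If $1<K<n$ and the covariates have a density, some choice of minimizer in \eqref{eq:ls} gives $P(\hat{\mathcal G}=\mathcal G)\le1/2$.
\item[(ii)] For fixed $n\ge3$ there are two models in which, for every procedure and every $T$, the two error probabilities add up to at least $5^{-n}$.
\item[(iii)] If $\log n\ge cT$ for a constant $c>0$, there is a model in which every procedure has $P(\hat{\mathcal G}=\mathcal G)\to0$ along some sequence of partitions with group sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\item[(iv)] There is a model for which the conclusion of (iii) holds whenever $n\to\infty$.
\end{enumerate}
The models in (ii) and (iii) have $\varepsilon_i=0$ and satisfy (A1)--(A5) in both readings. The model in (iv) satisfies them in the literal reading.
\end{thm}

\begin{cor}
Let $n=n(T)\ge3$. Consider the models that satisfy (A1)--(A5) in the grid reading, with error laws not depending on $T$. Some procedure achieves \eqref{eq:claim} in all of them if and only if $n\to\infty$ and $\log n=o(T)$. In that case Algorithm~1 does so, with any tuning satisfying (C4).
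\end{cor}

Sufficiency follows from Theorems~\ref{thm:main} and~\ref{thm:mixing}. Necessity follows by applying Theorem~\ref{thm:false}(ii) or (iii) along a subsequence.

\section{Counterexamples}

This section proves Theorem~\ref{thm:false}. Parts (ii)--(iv) use the usual device of making different partitions produce the same data. In these parts $p=1$, $K=2$ and $X_i$ is uniform on $[0,1]$, which gives (A5). The functions $m_k$ and $g_1$ are smooth, which gives (A4). The responses satisfy $\int_0^1e^{f_i}=1$ with $f_i$ and $f_i'$ uniformly bounded, so (A1) follows from \eqref{eq:lqd}. Assumption (A2) concerns only the kernel.

Fix nonzero smooth functions $\phi_1,\phi_2$ on $[0,1]$ with disjoint supports, $\int_0^1\phi_j=0$ and $|\phi_j|\le1/2$.

\subsection{An Unspecified Minimizer}

In \eqref{eq:all}, let $s_1$ be the centered version of $x\mapsto\Lambda x$, constant in $u$, and let the other $s_l$ vanish. As $\Lambda\to\infty$ we have $\hat d_{ij}/\Lambda\to|X_{i,1}-X_{j,1}|$. These limits are almost surely distinct for distinct pairs, and complete linkage depends only on the ordering of the distances. For a large enough data-dependent $\Lambda$, the output is thus the complete linkage partition of the numbers $X_{i,1}$. Its law is invariant under relabeling the subjects. Some relabeling changes $\mathcal G$, so $P(\hat{\mathcal G}=\mathcal G)\le1/2$. This proves (i).

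\subsection{A Fixed Number of Subjects}

Let $I_1=[0,\frac15]$, $I_2=[\frac25,\frac35]$ and $I_3=[\frac45,1]$. For $j=1,2$, choose a smooth $\chi_j:[0,1]\to[0,1]$ equal to $1$ on $I_j$ and to $0$ on the other two intervals. Consider the models
\[
e^{f_i}=1+\one\{i=1\}\phi_1+\chi_2(X_i)\phi_2
\qquad\text{and}\qquad
e^{f_i}=1+\chi_1(X_i)\phi_1+\one\{i=2\}\phi_2 .
\]
The supports are disjoint, so $\log(1+a\phi_1+b\phi_2)=\log(1+a\phi_1)+\log(1+b\phi_2)$ for $a,b\in[0,1]$. After the mean of the covariate term is moved into the group curves, both models have the form \eqref{eq:model} with $\varepsilon_i=0$. The first separates subject $1$ from the rest and the second separates subject $2$. These partitions differ because $n\ge3$.

With probability $5^{-n}$ we have $X_1\in I_1$, $X_2\in I_2$ and $X_i\in I_3$ for all $i\ge3$. On this event both models give $e^{f_i}=1+\one\{i=1\}\phi_1+\one\{i=2\}\phi_2$. The data then have the same conditional law, and any output is wrong for at least one model. This proves (ii).

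\subsection{Many Subjects or Large Errors}

Suppose that, in both groups, the law of the record $(X_i,Y_{i1},\dots,Y_{iT})$ is at least $\theta$ times the uniform law on $[0,1]^{T+1}$, and that $n\theta\to\infty$. We claim that the conclusion of (iii) follows.

Draw $G_1$ uniformly among the sets of size $\lfloor n/2\rfloor$. The data can be generated by marking each subject independently with probability $\theta$. Marked subjects receive a uniform record, and the others receive a record from the normalized remainder of their group's law. Let $H$ be the marked set. Given the data, $H$ and $G_1\setminus H$, the set $G_1\cap H$ is uniform among the subsets of $H$ of its size. A partition arises from at most two choices of $G_1$, so the conditional probability of success is at most $2\big/\binom{|H|}{|G_1\cap H|}$. This tends to zero in probability, since $|G_1\cap H|$ and $|G_2\cap H|$ both diverge. The success probability averaged over $G_1$ therefore tends to zero. Choosing the worst partition for each $T$ proves the claim.

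For (iii), put $b=\min(c,1)$, $m_1=0$, $m_2=\log(1+b\phi_1)$, $g_1=0$ and $\varepsilon_i=0$. By \eqref{eq:lqd} both densities are at least $e^{-b/2}$. We may take $\theta=e^{-bT/2}$, and then $n\theta\ge e^{cT/2}\to\infty$.

For (iv), put $c_0=\log\int_0^1e^{\cos2\pi u}du$, which is positive by Jensen's inequality. For $i\in G_k$, $k=1,2$, let
\begin{equation}\label{eq:noise}
f_i(u)=\xi_i\{\cos2\pi(u+U_i)-c_0\},\qquad \xi_i\sim\text{Bernoulli}(k/3),\quad U_i\sim\text{Uniform}(0,1),
\end{equation}
with $\xi_i$, $U_i$ and $X_i$ independent. This is \eqref{eq:model} with $m_k=-c_0k/3$ and $g_1=0$. The error $\varepsilon_i=f_i-m_k$ is bounded, centered and stationary, and its covariance has rank three. Hence (A3) holds in the literal reading. In either group $z_i$ is uniform with probability at least $1/3$, so $\theta=1/3$ works. \qed

\section{Discussion}

In model \eqref{eq:model} the two sample sizes do different jobs. A large $T$ reveals each curve $f_i$, including its error $\varepsilon_i$. A large $n$ separates the covariate effects from the group effects. With both, and with a definite choice of least squares solution, exact recovery follows from an elementary argument.

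Theorem~\ref{thm:main} is a corrected statement and not the printed one. Theorem~\ref{thm:false}(iv) shows that some restriction on the errors is necessary, but we do not claim that the constant $1/4$ in (C5) is the best possible over all procedures. We also do not prove HLY's results on selecting $K$ or on estimation after clustering. Those results start from the same undetermined initial estimator and would need their own reformulation.

\appendix
\section{Proofs}

Below, $C$ denotes constants that do not depend on $i$, $n$ or $T$. By (C1) and \eqref{eq:lqd}, the $f_i$ are uniformly bounded and uniformly Lipschitz. By (C3), so are the $\varepsilon_i$ and the curves
\[
a_i=g_{i,0}+\varepsilon_i .
\]

\subsection{The Working Responses}

The following bound is of a standard kind and is proved for completeness. The use of interval counts follows \citet{s82}, and the continuity of $\Psi$ is due to \citet{pm16}.

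\begin{lem}\label{lem:kde}
Under (C1), (C2) and (C4), $\max_i\|\tilde f_i-f_i\|_\infty\le C\eta$ with probability tending to one.
\end{lem}

\begin{proof}
Condition on the densities, and let $\nu_i$ be the empirical law of $Y_{i1},\dots,Y_{iT}$ minus their true law. Put $\gamma=6\{M\log(nT)/(Th)\}^{1/2}$, so that eventually $(Th)^{-1}\le\gamma\le1$. An interval $I$ of length at most $4h$ has probability at most $4Mh$, and Bernstein's inequality gives
\[
P(|\nu_i(I)|>h\gamma)\le2\exp\{-Th\gamma^2/(9M)\}=2(nT)^{-4}.
\]
Take a union bound over $i$ and over the at most $T^2$ such intervals with endpoints in $\{0,1/T,\dots,1\}$. Rounding endpoints inward and outward then shows that, with probability tending to one, $|\nu_i(I)|\le h\gamma+2M/T\le Ch\gamma$ for all $i$ and all intervals of length at most $2h$. We work on this event.

We have $\omega\le2$ and
\[
\Kern(v)=\Kern(1)\one\{|v|\le1\}-\int_0^1\Kern'(r)\one\{|v|\le r\}\,dr,
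\]
so $\check z_i(y)$ is within $C\gamma$ of its mean. That mean is an average of $z_i$ over points within $h$ of $y$. Hence $\|\check z_i-z_i\|_\infty\le C\eta$, and normalizing gives $\|\hat z_i-z_i\|_\infty\le C\eta$.

Let $\hat F_i$ and $\hat Q_i$ belong to $\hat z_i$. Since $z_i\ge1/M$ and $F_i(Q_i)=\hat F_i(\hat Q_i)$,
\[
|\hat Q_i-Q_i|\le M|F_i(\hat Q_i)-\hat F_i(\hat Q_i)|\le C\eta .
\]
With $|z_i'|\le M$ this yields $|\hat z_i(\hat Q_i)-z_i(Q_i)|\le C\eta$. Both values eventually exceed $1/(2M)$, so taking logarithms completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:initial}}

Write $\bar a=n^{-1}\sum_ia_i$ and $w_i=a_i-\bar a$. Regard $g_l$ as the Lipschitz map $x\mapsto g_l(\cdot,x)\in\mathbb R^T$, and set
\[
s^*(x)=\Pi\Big\{\bar a+\sum_{l}(Vg_l)(x_l)\Big\}\in\mathcal A,\qquad
D=\hat s-s^*,\qquad
\|D\|_n^2=\frac1n\sum_i\|D(X_i)\|^2 .
\]
Then $\Pi\tilde f_i=s^*(X_i)+w_i+e_i$, where
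\[
e_i=\Pi(\tilde f_i-f_i)+(\Pi w_i-w_i)+\Pi\sum_l(g_l-Vg_l)(X_{i,l}).
\]
Note that $\|\Pi w_i-w_i\|\le\|Vw_i-w_i\|$, where $V$ now acts in $u$. By Lemma~\ref{lem:kde} and \eqref{eq:schoenberg}, we have $J(s^*)\le C$ and, with probability tending to one, $\max_i\|e_i\|\le C\eta$. We work on that event. By \eqref{eq:all},
\[
\hat g_{i,0}=a_i+(\hat c-\bar a)+e_i-D(X_i).
\]
With $\hat\mu=\hat c-\bar a$, it remains to show that $\max_i\|D(X_i)\|=o_p(1)$.

\medskip
\emph{Step 1: a variance bound.} Define
\[
W_l(x)=\frac1n\sum_iw_i\one\{X_{i,l}>x\},\qquad R^2=\sum_l\int_0^1\|W_l(x)\|^2dx .
\]
Fix $l$ and $x$, and put $\zeta_i=\one\{X_{i,l}>x\}-P(X_{1,l}>x)$. Since $\sum_iw_i=0$,
\[
W_l(x)=\frac1n\sum_ia_i\zeta_i-\bar a\,\frac1n\sum_i\zeta_i .
\]
Both sums have independent bounded terms, and $\bar a$ is bounded. The terms are centered, because $g_{i,0}$ is nonrandom and $E(\varepsilon_i\mid X_i)=0$. Thus $ER^2\le C/n$, and so $R=O_p(\lambda)$.

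Now write $D(X_i)=D(0)+\sum_l\int_0^1D_l'(x)\one\{X_{i,l}>x\}dx$. Using $\sum_iw_i=0$ again,
\begin{equation}\label{eq:cross}
\frac1n\sum_i\langle w_i,D(X_i)\rangle=\sum_l\int_0^1\langle W_l(x),D_l'(x)\rangle dx\le R\,J(D).
\end{equation}

\emph{Step 2: the normal equation.} At $\hat s$, the derivative of the objective in \eqref{eq:select} in the direction $D$ vanishes. Together with \eqref{eq:cross}, this gives
\begin{align*}
\|D\|_n^2+\lambda J(D)^2
&=\frac1n\sum_i\langle w_i+e_i,D(X_i)\rangle-\lambda\sum_l\int_0^1\langle (s_l^*)'(x),D_l'(x)\rangle dx\\
&\le C\eta\|D\|_n+(R+C\lambda)J(D).
\end{align*}
By the Cauchy--Schwarz inequality and $\eta^2\le\lambda$,
\[
\|D\|_n^2+\lambda J(D)^2\le C^2\eta^2+(R+C\lambda)^2/\lambda=O_p(\lambda).
\]
Since $\lambda\to0$, we obtain $\|D\|_n=o_p(1)$ and $J(D)=O_p(1)$.

\medskip
\emph{Step 3: from the mean square to the maximum.} Fix an integer $N$ and partition $[0,1]^p$ into cubes of side $1/N$. If $x$ and $x'$ lie in the same cube, the Cauchy--Schwarz inequality gives $\|D(x)-D(x')\|\le J(D)\sqrt{p/N}$.

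Cubes of probability zero almost surely contain no $X_i$. By the law of large numbers, there is $\kappa_N>0$ such that, with probability tending to one, every other cube contains at least $\kappa_Nn$ of the $X_i$. Each of these cubes then contains some $X_j$ with $\|D(X_j)\|\le\|D\|_n/\sqrt{\kappa_N}$. Therefore
\[
\max_i\|D(X_i)\|\le\|D\|_n/\sqrt{\kappa_N}+J(D)\sqrt{p/N}.
\]
Let $T\to\infty$ and then $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The mean absolute value on the grid is at most $\|\cdot\|$, and the $a_i$ are uniformly Lipschitz. Theorem~\ref{thm:initial} therefore gives
\[
\max_{i,j}\Big|\hat d_{ij}-\int_0^1|a_i-a_j|\Big|=o_p(1).
\]
On the event in (C5), the integral is at most $2\rho$ within a group and at least $\delta-2\rho$ between groups. As $2\rho<\delta/2$, with probability tending to one every $\hat d_{ij}$ within a group is below $\delta/2$ and every other $\hat d_{ij}$ is above $\delta/2$.

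Suppose that each current cluster lies inside a true group, as it does at the start. If more than $K$ clusters remain, two of them lie in the same group and are less than $\delta/2$ apart. The next merge therefore takes place within a group. When $K$ clusters remain, they refine the $K$ true groups and hence equal them. \qed

\subsection{Proof of Theorem~\ref{thm:mixing}}

Let $L$ bound every $|\varepsilon_i|$ and its Lipschitz constant. Fix $0<b\le L$, and put $r=\lfloor bT/(2L)\rfloor\le T/2$ with $T$ large. Every grid point $u$ has a grid point $u'$ exactly $r$ steps away, and
\[
E_1=\{\varepsilon_i(u)>b\}\subset E_2=\{\varepsilon_i(u')>b/2\}.
\]
Since $\varepsilon_i(u')\ge-L$ has mean zero, $P(E_2^c)\ge b/(b+2L)$. The mixing bound gives
\[
P(E_1)P(E_2^c)=P(E_1\cap E_2)-P(E_1)P(E_2)\le Ar^{-\beta}.
\]
Hence $P(E_1)\le C_bT^{-\beta}$, and the same holds for $-\varepsilon_i$. A set of grid points whose size depends only on $b/L$ comes within $b/L$ of every point of $[0,1]$. A union bound over it gives $P(\|\varepsilon_i\|_\infty>2b)\le C_b'T^{-\beta}$. Letting $T\to\infty$ and then $b\to0$ proves the first assertion. Summing over $i$ proves the second. \qed

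\end{document}
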